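# On the Hardness of Generalized Surrogate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-surrogate dual of a program with $m$ constraints asks for the $K$ nonnegative aggregations that give the best bound. We show that even when two aggregations are exact, it can be intractable to find a far larger set that helps at all.

Our main result concerns quadratic constraints over the product of an interval and a Euclidean ball, where relaxations with a fixed number of aggregations are tractable. For every fixed $\varepsilon\in(0,1)$, it is strongly NP-hard to distinguish instances in which two aggregations close the entire gap from instances in which $m^{1-\varepsilon}$ aggregations close none of it. These instances involve exponentially small constraint violations. For two aggregations versus any fixed number, hardness persists with polynomially bounded coefficients and violations of order one.

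For 0/1 knapsack problems with binary-encoded weights and any fixed number $m\ge3$ of constraints, it is $\Sigma_2^p$-hard to distinguish instances in which two aggregations are exact from instances in which $m-1$ aggregations leave the same positive gap as one. Unless the polynomial hierarchy collapses, this dual is therefore harder than the problem it relaxes.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be compact, let $g=(g_1,\dots,g_m)$ be continuous, and suppose that the problem

$$
\mathrm{OPT}:=\min_{x\in X}\{c^{\mathsf T}x \mid g_i(x)\le0,\ i=1,\dots,m\} \tag{1}
$$

is feasible. The set $X$ holds the restrictions that every relaxation keeps, such as bounds or integrality. The remaining constraints are relaxed by aggregation.

**Definition 1 ($K$-surrogate dual).** Vectors $\lambda^1,\dots,\lambda^K\in\mathbb R^m_+$ define the *$K$-surrogate relaxation*

$$
S^K(\lambda):=\min_{x\in X}\{c^{\mathsf T}x \mid (\lambda^k)^{\mathsf T}g(x)\le0,\ k=1,\dots,K\}.
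$$

The *$K$-surrogate dual* is $D_K:=\sup_\lambda S^K(\lambda)$.

With $D_0:=\min_{x\in X}c^{\mathsf T}x$, we have $D_0\le D_1\le\dots\le D_m=\mathrm{OPT}$. We call $\mathrm{OPT}-D_0$ the *gap*. Müller, Muñoz, Gasse, Gleixner, Lodi and Serrano [1] gave a convergent algorithm for $D_K$. On benchmark instances, they found that two or three aggregations often close considerably more of the gap than one.

**Example 1.** Minimize $-z$ over $z\in[0,1]$ and $t^2+y^2\le1$, subject to

$$
ty+2y+z^2/4\le0,\qquad ty-2y+z^2/4\le0 .
$$

Since $ty+2|y|\ge0$, the two constraints force $z=0$. A single normalized aggregation reads $ty+\theta y+z^2/4\le0$. It holds at $z=1$, $t=-y$, for one of the values $y=\pm1/2$. Hence $D_1=-1$ and $D_2=0$.

To benefit from such a pair, one has to find it. In practice it would be enough to find any small set of aggregations with a comparable bound. This raises a basic question: *if few aggregations close the gap, can one efficiently find moderately many that close part of it?*

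**Contribution.** We answer this question negatively, with almost the largest possible difference between "few" and "moderately many".

First, we treat quadratic constraints over an interval times a ball or a cube. It is strongly NP-hard to distinguish $D_2=\mathrm{OPT}$ from $D_K=D_0$ with $K=\lfloor m^{1-\varepsilon}\rfloor$, and the corresponding search problem is hard as well (Theorem 1 and Corollary 1). This remains true if the relaxation also keeps all convex underestimators of all aggregations. The proof hides Example 1 in a two-dimensional projection that encodes a satisfying assignment.

Second, because that construction uses exponentially small violations, we give a well-scaled version for every fixed $K$ (Theorem 2).

Third, for knapsack problems with large weights we reach the extreme case of two aggregations versus $m-1$, and prove $\Sigma_2^p$-hardness (Theorem 3). For binary linear programs, the decision version of the dual thus moves from coNP at $K=1$ to $\Sigma_2^p$-complete at $K=2$.

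**Structure.** Section 2 reviews earlier work and the sources of our tools. Section 3 proves the main theorem. Sections 4 and 5 treat well-scaled instances and knapsack problems. Section 6 states two open questions.

## 2 Background

Surrogate constraints go back to Glover [2]. Greenberg and Pierskalla [3] proved that $S^1$ is quasi-concave and proposed using several aggregations with disjoint supports. Glover [4] allowed arbitrary supports. He also introduced the *composite dual*, which adds a Lagrangian term to the objective. Karwan and Rardin [5] asked whether these generalizations can be searched effectively, and observed that they lack the structure that the classic search procedures use. The algorithm of [1] converges nonetheless, but it has no polynomial bound on its running time.

The case $K=1$ is better understood. Boros [6] solved the surrogate dual of a binary linear program with polynomially many knapsack sub-problems, and Dokka, Letchford and Mansoor [7] studied its complexity further. For several aggregations, Dey, Iroume and Wang [8] showed that two-row aggregation cuts can be arbitrarily stronger than one-row cuts. Aggregations also describe convex hulls of certain quadratic systems [9, 10].

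Choosing $K$ aggregations means covering the vectors $g(x)$ of all points with too small an objective value by $K$ halfspaces. The closest hardness results are therefore those for polyhedral separation. Separation by two halfspaces is NP-complete [11, 12], and learning an intersection of two halfspaces stays hard if any constant number of halfspaces may be used [13]. These results concern given point sets or distributions and unrestricted normals. We know of no published inapproximability result for the $K$-surrogate dual.

Quadratic programs over a ball isolate the difficulty of the multiplier search. Building on Barvinok [14], Bienstock [15] showed that a quadratic program with a fixed number of quadratic constraints, one of them ellipsoidal, can be solved to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$. This applies to $S^K(\lambda)$ for fixed $K$ when $X$ is an interval times a ball.

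Several ingredients of our proofs are known. Encoding an NP-hard problem by a polyhedron that lies above a parabola is an idea of Pardalos and Vavasis [16] and Matsui [17]. Hankel and localizing matrices come from the moment problem [18, 19]. Power sums have been used to create polynomial gaps for the closest vector problem [20]. Guruswami, Ren and Tang [21] used pseudo-moment matrices to create rank gaps over finite fields, and Section 4 uses a real analogue. Lemma 4 is a quantitative form of an index criterion going back to Agrachev [22]. We prove the versions that we need.

## 3 Generalized surrogate duality in quadratic programs

The experiments in [1] strengthen each surrogate relaxation by a convex relaxation of all constraints. To account for this, define

$$
C:=\{x \mid (x,s)\in\operatorname{conv}\{(x',g(x')) \mid x'\in X\}\text{ for some }s\le0\}.
$$

By Jensen's inequality, every convex underestimator over a convex $X$ of an aggregation $\lambda^{\mathsf T}g$ is nonpositive on $C$.

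In this section and the next, $X=[0,1]\times B$, where $B$ is either the Euclidean unit ball or the cube $[-1,1]^{n-1}$. The first coordinate is $z$ and the objective is $-z$, so $D_0=-1$.

**Theorem 1.** *Let $\varphi$ be a 3-CNF formula with $\nu$ variables and let $K\ge2$. In time polynomial in $|\varphi|$ and $K$, one can construct $m\le20\nu K$ quadratic constraints, with integer coefficients of absolute value $O(m^2)$, such that $\mathrm{OPT}=0$ and the following hold.*

*(a) If $\varphi$ is satisfiable, then some 2-surrogate relaxation has value $0$.*

*(b) If $\varphi$ is unsatisfiable, then every $K$-surrogate relaxation has a feasible point in $C$ of value $-1$. In particular, $D_K=D_0$.*

The proof occupies Sections 3.1 to 3.3.

### 3.1 A polyhedron above a parabola

Let $v\in\mathbb R^{4\nu}$ have coordinates $w_j,a_j,b_j,\pi_j$ for $j=1,\dots,\nu$, and put $a_0=b_0=0$. For each $j$, impose

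$$
\begin{gathered}
0\le w_j\le1,\qquad 0\le a_j\le1,\qquad 4a_j=a_{j-1}+3w_j,\\
16b_j\ge b_{j-1}+6\pi_j+9w_j,\qquad \pi_j\ge0,\qquad \pi_j\ge w_j+a_{j-1}-1 .
\end{gathered}
$$

For each clause, require that its literals, written as $w_j$ or $1-w_j$, sum to at least one. Split each equation into two inequalities, and write the whole system, without rescaling, as

$$
\ell_f(v):=\alpha_f+\beta_f^{\mathsf T}v\ge0,\qquad f=1,\dots,F .
$$

Set $\gamma:=16^{-\nu-1}$.

**Lemma 1.** *If $\varphi$ is satisfiable, then the system has a solution $v^*\in[0,1]^{4\nu}$ with $b_\nu=a_\nu^2$. If $\varphi$ is unsatisfiable and $\ell_f(v)\ge-\gamma$ for all $f$, then $b_\nu-a_\nu^2\ge\gamma$.*

*Proof.* For the first claim, take a satisfying assignment $w$ and define $a_j$ by the recursion. Then set $b_j=a_j^2$ and $\pi_j=w_ja_{j-1}$.

For the second claim, let $V_j:=b_j-a_j^2$. The numbers $4a_j$ and $a_{j-1}+3w_j$ differ by at most $\gamma$, and both have absolute value at most $4(1+\gamma)$. Their squares therefore differ by at most $9\gamma$.

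Let $\bar w_j$ be the point of $[0,1]$ nearest to $w_j$. Combining the two lower bounds on $\pi_j$ with weights $1-\bar w_j$ and $\bar w_j$ gives

$$
\pi_j\ge\bar w_j(w_j+a_{j-1}-1)-\gamma\ge w_ja_{j-1}-w_j(1-w_j)-3\gamma .
$$

It follows that

$$
\begin{aligned}
16V_j&\ge V_{j-1}+6(\pi_j-w_ja_{j-1})+9w_j(1-w_j)-10\gamma\\
&\ge V_{j-1}+3w_j(1-w_j)-28\gamma .
\end{aligned} \tag{2}
$$

Every clause has a literal of value greater than $1/4$. If no $w_j$ lay in $[1/4,3/4]$, rounding $w$ would thus satisfy $\varphi$. Hence $w_j(1-w_j)\ge3/16$ for some $j$. Moreover, $w_j(1-w_j)\ge-2\gamma$ for all $j$. Iterating (2) from $V_0=0$ yields

$$
V_\nu\ge\tfrac9{16}\,16^{-\nu}-\tfrac{34}{15}\gamma=\left(9-\tfrac{34}{15}\right)\gamma\ge\gamma. \qquad\square
$$

### 3.2 Rank one versus full rank

We now amplify the small distance $\gamma$ into a large difference in rank. Introduce numbers $h_0,\dots,h_{2K}$ with $h_0=1$, and vectors $v^0,\dots,v^{2K-2}\in\mathbb R^{4\nu}$. The $a_\nu$-coordinate of $v^k$ is defined to be $h_{k+1}$, and its $b_\nu$-coordinate to be $h_{k+2}$. The numbers $h_1,\dots,h_{2K}$ and the other coordinates of the $v^k$ are free. They form a vector $\xi\in\mathbb R^d$, where

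$$
d=2K+(2K-1)(4\nu-2)\le8\nu K .
$$

Define the following symmetric matrices, which are affine in $\xi$:

$$
H(\xi):=(h_{i+k})_{0\le i,k\le K},\qquad
M_f(\xi):=(\alpha_fh_{i+k}+\beta_f^{\mathsf T}v^{i+k})_{0\le i,k<K}.
$$

Let $M(\xi)$ be block diagonal with blocks $M_f(\xi)$, and let $u(\xi)$ be the first column of $H(\xi)$. Set $\eta:=(\gamma/10)^K$.

**Lemma 2.** *If $\varphi$ is satisfiable, then there is $\xi^*\in[0,1]^d$ with $M(\xi^*)\succeq0$ and $H(\xi^*)=u(\xi^*)u(\xi^*)^{\mathsf T}$. If $\varphi$ is unsatisfiable, then for every $\xi\in\mathbb R^d$,*

$$
M(\xi)\succeq-\eta I\quad\Longrightarrow\quad H(\xi)\succeq\eta I .
$$

*Proof.* In the satisfiable case, let $\tau$ be the $a_\nu$-coordinate of $v^*$, and put $h_k=\tau^k$ and $v^k=\tau^kv^*$. This respects the definitions because the $b_\nu$-coordinate of $v^*$ is $\tau^2$. Then $H=(\tau^{i+k})$ and $M_f=\ell_f(v^*)(\tau^{i+k})\succeq0$.

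Now let $\varphi$ be unsatisfiable and $M(\xi)\succeq-\eta I$. Identify a complex polynomial in $s$ with its coefficient vector, padded with zeros. We prove by induction on $j\le K$ that

$$
q^*Hq\ge(\gamma/10)^j\|q\|^2\qquad\text{whenever }\deg q=j. \tag{3}
$$

For $j=0$, this follows from $h_0=1$. For $j\ge1$, factor $q=(s-\zeta)p$ with $\zeta\in\mathbb C$. By induction,

$$
\omega:=p^*Hp\ge(\gamma/10)^{j-1}\|p\|^2>0 .
$$

The vector $v:=\omega^{-1}\sum_{i,k}\bar p_ip_kv^{i+k}$ is real, and for every $f$,

$$
\ell_f(v)=p^*M_fp/\omega\ge-\eta(10/\gamma)^{j-1}\ge-\gamma .
$$

Let $a$ and $b$ be its $a_\nu$- and $b_\nu$-coordinates. Then $|a|\le2$, and Lemma 1 gives $b-a^2\ge\gamma$. Consequently,

$$
\begin{aligned}
q^*Hq&=\sum_{i,k}\bar p_ip_k\left(h_{i+k+2}-2\operatorname{Re}(\zeta)h_{i+k+1}+|\zeta|^2h_{i+k}\right)\\
&=\omega\left(b-a^2+|a-\zeta|^2\right)\ge\omega\gamma\left(1+|a-\zeta|^2\right).
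\end{aligned}
$$

On the other hand,

$$
\|q\|^2\le(1+|\zeta|)^2\|p\|^2\le(3+|a-\zeta|)^2\|p\|^2\le10\left(1+|a-\zeta|^2\right)\|p\|^2 .
$$

These two estimates prove (3), which implies $H\succeq\eta I$. $\square$

### 3.3 Hiding two aggregations

In the instance below, choosing multipliers amounts to choosing $\xi$. Let $\Delta\subseteq\mathbb R^d$ be the simplex whose vertices $\xi^0,\dots,\xi^d$ are the origin and $d$ times the unit vectors. It contains $[0,1]^d$. Put

$$
\kappa:=K+2,\qquad L:=\lceil\log_2(\nu K)\rceil+7,\qquad \delta_j:=2^{-2^j}.
$$

The variables are $x=(z,Y,t,y,r)$, where $Y$ is a square matrix of the same order as $M$, $t,y\in\mathbb R^{K+1}$, and $r\in\mathbb R^L$. Consider two kinds of triples:

$$
\big(M(\xi^i),H(\xi^i),u(\xi^i)\big)\quad(i=0,\dots,d),\qquad (0,I,e_k)\quad(k=0,\dots,K).
$$

For each triple $(M,H,u)$, impose the two constraints

$$
\langle M,YY^{\mathsf T}\rangle+t^{\mathsf T}Hy\pm\kappa\,u^{\mathsf T}y+zr_L\le0. \tag{4}
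$$

With the abbreviation $r_0:=z/2$, also impose

$$
R_j:=r_{j-1}^2-zr_j\le0,\qquad j=1,\dots,L. \tag{5}
$$

The number of constraints is $m=2(d+1)+2(K+1)+L\le20\nu K$. After multiplying $R_1$ by four, all coefficients are integers of absolute value $O(Kd)=O(m^2)$.

The constraints (5) produce a tiny constant from small coefficients. With $E_j:=z(r_j-\delta_jz)$, we have $E_0=0$ and

$$
R_j=(r_{j-1}-\delta_{j-1}z)^2+2\delta_{j-1}E_{j-1}-E_j .
$$

For the weights $\omega_L=1$ and $\omega_{j-1}=2\delta_{j-1}\omega_j$, the terms $E_j$ telescope. Thus, for all $z$ and $r$,

$$
zr_L+\sum_{j=1}^L\omega_jR_j\ge\delta_Lz^2. \tag{6}
$$

The only terms of degree one in (4) and (5) are $\pm\kappa u^{\mathsf T}y$. Since $y$ has $K+1$ coordinates, for any $K$ aggregations there is a unit vector $\bar y$ on which all their linear terms vanish. Define

$$
\vartheta(\bar y):=\max_{\xi\in\Delta}\ \min\left\{\lambda_{\min}(M(\xi)),\ -\bar y^{\mathsf T}H(\xi)\bar y\right\}.
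$$

The next lemma makes no assumption on $\varphi$.

**Lemma 3.** *Suppose that the linear terms of $K$ aggregations vanish on a unit vector $\bar y$ with $\vartheta(\bar y)\le-\eta/2$. Then some point of $C$ with $z=1$ satisfies these aggregations.*

*Proof.* The inner minimum in $\vartheta$ equals the minimum of $\langle M(\xi),Z\rangle-\sigma\bar y^{\mathsf T}H(\xi)\bar y$ over $Z\succeq0$ and $\sigma\ge0$ with $\operatorname{tr}Z+\sigma=1$. By the minimax theorem, one such pair $(Z,\sigma)$ makes this expression at most $-\eta/2$ for all $\xi\in\Delta$.

The number $\Gamma:=(K+1)d$ bounds $\kappa$, as well as $\|H\|_2$ and $\|u\|$ for every triple. Put $\rho:=\eta/(4\Gamma)$ and $\sigma':=\sigma+\rho$. For triples of either kind,

$$
\langle M,Z\rangle-\sigma'\bar y^{\mathsf T}H\bar y\le-\rho .
$$

Let $x(s)$ be the line given by

$$
z=1,\qquad Y=sZ^{1/2},\qquad y=s\sqrt{\sigma'}\,\bar y,\qquad t=-y,\qquad r_j=\delta_j .
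$$

For $|s|\le1/2$, the squared norm of $(Y,t,y,r)$ is at most $3/4+1/15$, so $x(s)\in X$. On this line every $R_j$ vanishes. Each constraint $i$ of the form (4) takes the value

$$
g_i(x(s))=s^2A_i+sB_i+\delta_L,\qquad\text{where } A_i\le-\rho\text{ and }|B_i|\le2\Gamma^2 .
$$

Set $\theta:=\rho/(16\Gamma^2)$. Since $\log_2(1/\eta)\le12\nu K$ and $\log_2\Gamma\le4\nu K$, we have

$$
\theta^2\rho=\frac{\eta^3}{2^{14}\Gamma^7}\ge2^{-71\nu K}\ge\delta_L .
$$

Hence $\theta^2A_i+\delta_L\le0$ for each $i$. In each of the $K$ aggregations, the terms $\theta B_i$ cancel by the choice of $\bar y$. Therefore $x(\theta)$ satisfies all of them.

Finally, $x(\theta)$ is the convex combination of $x(1/2)$ and $x(-1/2)$ with weights $1/2+\theta$ and $1/2-\theta$. The same combination of the values of $g_i$ is

$$
A_i/4+\theta B_i+\delta_L\le-\rho/4+\rho/8+\theta^2\rho<0 .
$$

Thus $x(\theta)\in C$. $\square$

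*Proof of Theorem 1.* The origin is feasible. At any feasible point, the triples of the second kind give

$$
t^{\mathsf T}y+\kappa\|y\|_\infty+zr_L\le0 .
$$

As $\|t\|_\infty\le1$, this implies $zr_L\le0$. Then (5) and (6) force $z=0$, so $\mathrm{OPT}=0$.

(a) Write the point $\xi^*$ of Lemma 2 as a convex combination of $\xi^0,\dots,\xi^d$. Apply these weights to the constraints (4) of the first kind, once for each sign, and add $\sum_j\omega_jR_j$ to both sums. Let $u:=u(\xi^*)\in[0,1]^{K+1}$. By Lemma 2 and (6), the resulting aggregations $G^\pm$ satisfy

$$
G^\pm(x)\ge(u^{\mathsf T}t\pm\kappa)(u^{\mathsf T}y)+\delta_Lz^2. \tag{7}
$$

On $X$ we have $|u^{\mathsf T}t|<\kappa$, and hence $\max\{G^+,G^-\}\ge\delta_Lz^2$. The two aggregations therefore force $z=0$.

(b) By Lemma 2, $\vartheta(\bar y)\le-\eta$ for every unit vector $\bar y$. Lemma 3 thus applies to any $K$ aggregations. $\square$

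### 3.4 Consequences for the multiplier search

Hardness of the search problem needs a separate argument, because a relaxation with many aggregations may itself be hard to evaluate.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and consider quadratic instances over $[0,1]\times B$ with $D_0=-1$ and $\mathrm{OPT}=0$.*

*(i) It is strongly NP-hard to distinguish $D_2=\mathrm{OPT}$ from $D_{\lfloor m^{1-\varepsilon}\rfloor}=D_0$.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on every instance with $D_2=\mathrm{OPT}$, at most $m^{1-\varepsilon}$ rational aggregations whose bound exceeds $D_0$.*

*Proof.* Apply Theorem 1 with $K=(20\nu)^{\lceil1/\varepsilon\rceil}$. Then $m\le K^{1+\varepsilon}$, so $m^{1-\varepsilon}\le K$. This proves (i).

For (ii), run such an algorithm on this instance. If it does not return aggregations of the required form within its time bound, then $\varphi$ is unsatisfiable. Otherwise, compute a nonzero rational vector in the common kernel of their linear terms, and let $\bar y$ be its normalization.

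If $\varphi$ is unsatisfiable, then $\vartheta(\bar y)\le-\eta$. If $\varphi$ is satisfiable, then the returned aggregations exclude $z=1$, and Lemma 3 gives $\vartheta(\bar y)>-\eta/2$.

The matrix $\bar y\bar y^{\mathsf T}$ is rational, and $\vartheta(\bar y)$ is the maximum of an explicit concave function over a simplex. Since $\log(1/\eta)=O(\nu K)$, the ellipsoid method [23] computes it to within $\eta/5$ in polynomial time. This decides whether $\varphi$ is satisfiable. $\square$

**Remark 1.** The same instances cover Glover's composite dual, which adds a term $\mu^{\mathsf T}g(x)$ with $\mu\ge0$ to the objective and optimizes over $\mu$ as well. With $K-1$ aggregations, its value is at most $D_K$, so it equals $-1$ in the unsatisfiable case.

In the satisfiable case, (7) shows that $G^-\le0$ implies $u^{\mathsf T}y\ge0$, and hence $G^+\ge\delta_Lz^2$. Keeping $G^-\le0$ and adding $TG^+$ to the objective gives a bound of at least $-1/(4T\delta_L)$. Letting $T\to\infty$, the composite dual with a single aggregation has value $0$.

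## 4 Well-scaled instances

In Theorem 1(a), the guaranteed violation $\delta_Lz^2$ is exponentially small, so a solver with a fixed feasibility tolerance might not notice it. For fixed $K$, we can avoid this. We need the following criterion.

**Lemma 4.** *Let $Q_1,\dots,Q_K$ be quadratic forms on a Euclidean space and let $\eta>0$. Suppose that every convex combination of them is at most $-\eta\|\cdot\|^2$ on some subspace of dimension $K+2$. Then there is a unit vector $a$ with $Q_k(a)\le-\eta$ for all $k$.*

*Proof.* For $\beta>0$, let $a$ minimize $\Phi:=\sum_ke^{\beta Q_k}$ on the unit sphere, and put $\mu_k:=e^{\beta Q_k(a)}/\Phi(a)$. In the subspace belonging to $\sum_k\mu_kQ_k$, choose a unit vector $b$ that is orthogonal to $a$ for the inner product and for every $Q_k$. This imposes only $K+1$ linear conditions.

At the unit vector $\sqrt{1-s}\,a+\sqrt s\,b$, the form $Q_k$ equals $(1-s)Q_k(a)+sQ_k(b)$. The derivative of $\Phi$ at $s=0$ is nonnegative, so

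$$
\sum_k\mu_kQ_k(a)\le\sum_k\mu_kQ_k(b)\le-\eta .
$$

Therefore

$$
\beta\max_kQ_k(a)\le\ln\Phi(a)=\beta\sum_k\mu_kQ_k(a)-\sum_k\mu_k\ln\mu_k\le-\beta\eta+\ln K .
$$

Let $\beta\to\infty$ and use compactness of the sphere. $\square$

**Theorem 2.** *Fix $K\ge2$. Consider quadratic instances over $[0,1]\times B$ in which the origin is feasible and the coefficients are polynomially bounded integers. It is NP-hard to distinguish the following cases.*

*(a) There are $\lambda^1,\lambda^2\ge0$ with $\|\lambda^1\|_1=\|\lambda^2\|_1=1$ such that $\max_k(\lambda^k)^{\mathsf T}g(x)\ge z^2$ on $X$. In particular, $D_2=\mathrm{OPT}=0$.*

*(b) $D_K=D_0=-1$.*

*Proof.* We replace the matrices of Section 3.2. Let $J:=\lceil\log_2(2K+2)\rceil$ and $\eta:=4^{-J}$. A *term* is a product of at most $J$ literals on distinct variables of $\varphi$.

Let $\xi\in\mathbb R^d$ assign a value to each nonconstant multilinear monomial of degree at most $2J$. Together with $\mathrm E_\xi[1]=1$, this defines a linear functional $\mathrm E_\xi$, where products are reduced by $w_j^2=w_j$. Define:

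- $H(\xi):=(\mathrm E_\xi[TT'])$, indexed by the terms $T,T'$;
- $u(\xi)$, the column of $H(\xi)$ that belongs to the empty term;
- $M(\xi)$, the diagonal matrix with entries $\mathrm E_\xi[T\ell]$, for all terms $T$ and clause inequalities $\ell\ge0$.

Let $\kappa$ be the number of terms, let $Y$ have $K+2$ columns, and define $\Delta$ as before. For each vertex $\xi$ of $\Delta$, impose

$$
\frac2\eta\Big(\langle M(\xi),YY^{\mathsf T}\rangle+t^{\mathsf T}H(\xi)y\pm\kappa\,u(\xi)^{\mathsf T}y\Big)+z^2\le0 .
$$

For fixed $K$, the size and the coefficients of this instance are polynomially bounded.

Evaluation at a satisfying assignment gives $\xi^*\in\{0,1\}^d$ with $M(\xi^*)\succeq0$ and $H(\xi^*)=uu^{\mathsf T}$, where $u=u(\xi^*)$ is binary. Aggregating with the convex weights of $\xi^*$, once for each sign, gives (a).

Now let $\varphi$ be unsatisfiable. We claim that $M(\xi)\succeq-\eta I$ implies $y^{\mathsf T}H(\xi)y\ge\eta\|y\|^2$ on a subspace of dimension $2^J$.

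Let $T$ be a term with $j<J$ literals and $\mathrm E_\xi[T]\ge4^{-j}$. The numbers $\mathrm E_\xi[Tw_i]/\mathrm E_\xi[T]$ violate each clause inequality by at most $\eta4^j\le1/4$. One of them lies in $[1/4,3/4]$, since otherwise rounding would satisfy $\varphi$. The corresponding variable $w_i$ does not occur in $T$, and both $Tw_i$ and $T(1-w_i)$ have value at least $4^{-j-1}$.

Starting from the empty term, we obtain $2^J$ terms with pairwise zero products and values at least $\eta$. They index a diagonal principal submatrix of $H(\xi)$, which proves the claim.

Take $K$ aggregations, which we may assume to have $\ell_1$-norm one. Restrict $y$ to the common kernel $W$ of their linear terms, and set $t=-y$. The $k$-th aggregation becomes $(2/\eta)Q_{\xi_k}+z^2\le0$ for some $\xi_k\in\Delta$, where

$$
Q_\xi(Y,y):=\langle M(\xi),YY^{\mathsf T}\rangle-y^{\mathsf T}H(\xi)y .
$$

Every convex combination of these forms is again some $Q_\xi$. If $\lambda_{\min}(M(\xi))<-\eta$, take $y=0$ and let the $K+2$ columns of $Y$ be multiples of a corresponding eigenvector. Otherwise, take $Y=0$ and intersect the subspace of the claim with $W$, which leaves dimension at least $2^J-K\ge K+2$.

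In both cases the hypothesis of Lemma 4 holds. Hence there is a unit vector $(Y,y)$ with $y\in W$ and $Q_{\xi_k}(Y,y)\le-\eta$ for all $k$. Scale it by $1/\sqrt2$, and set $t=-y$ and $z=1$. This point lies in $X$ and satisfies all $K$ aggregations, which gives (b). $\square$

## 5 Generalized surrogate duality in knapsack problems

We turn to the classic setting of surrogate duality. In an *$m$-dimensional knapsack problem*, $X=\{0,1\}^n$, the constraints are linear with positive integer weights and capacities, and $-c$ is a positive integer vector. All numbers are encoded in binary.

As in Section 3, the two good aggregations evaluate a polynomial at a hidden point. The sub-problem is now NP-hard, so it can carry out the verification that previously took most of the constraints.

**Theorem 3.** *For every fixed $m\ge3$, it is $\Sigma_2^p$-hard to distinguish the following cases for an $m$-dimensional knapsack problem.*

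*(a) Two aggregations describe the feasible set exactly. In particular, $D_2=\mathrm{OPT}$.*

*(b) $D_{m-1}=D_1<\mathrm{OPT}$.*

*Proof.* Let $\psi(s,w)$ be a Boolean formula, where $s\in\{0,\dots,2^\nu-1\}$ is given by its bits. Call $s$ *refutable* if $\psi(s,w)$ is true for some $w$. Deciding whether some $s$ is not refutable is $\Sigma_2^p$-complete [24].

*Step 1: a set of polynomials.* Put

$$
d:=m-1,\qquad T:=2^{\nu d},\qquad A:=2d^2T,\qquad U:=dAT+1 .
$$

For $y\in\mathbb Z^d$, let $p_y(s):=\sum_{i=0}^{d-1}y_is^i$, and let $Z(y)$ be the set of $s\in\{0,\dots,2^\nu-1\}$ with $|p_y(s)|\le A$. Define

$$
\mathcal Y:=\{y\in\mathbb Z^d \mid \|y\|_\infty=U\text{ and every }s\in Z(y)\text{ is refutable}\}.
$$

The Lagrange basis polynomials of $d$ distinct points of $\{0,\dots,2^\nu-1\}$ have coefficients of absolute value at most $T$. Thus $|Z(y)|\ge d$ would imply $\|y\|_\infty\le dAT$. For $\|y\|_\infty=U$, the set $Z(y)$ therefore has fewer than $d$ elements. It can be listed in polynomial time by isolating the real roots of $p_y\pm A$. So membership in $\mathcal Y$ has a polynomially checkable certificate, consisting of one $w$ for each element of $Z(y)$.

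*Step 2: one equation.* Express the check as a polynomial-size circuit of NAND gates. Its inputs are the bits of the numbers $y_i+U$ and of the certificate, and we may assume that every input feeds a gate. A gate with inputs $x_1,x_2$ and output $x_3$ is described by

$$
x_1+x_2+2x_3+x_4=3,
$$

where $x_4$ is a new binary variable. One more equation sets the output of the circuit to one.

On binary vectors, all left-hand sides lie between $0$ and $5$. Adding the equations with weights $1,6,6^2,\dots$ therefore gives an equivalent equation $a^{\mathsf T}x=b$ with positive integer coefficients. The vector $y=y(x)$ is an affine function of $x$, and

$$
\{y(x) \mid x\in\{0,1\}^n,\ a^{\mathsf T}x=b\}=\mathcal Y .
$$

*Step 3: the knapsack problem.* Define

$$
f_i(y):=y_i-d\quad(i=0,\dots,d-1),\qquad f_d(y):=-\sum_{i=0}^{d-1}y_i-d .
$$

Choose an integer $\Lambda$ of polynomial bit length that exceeds $2|f_i(y(x))|$ for all $i$ and all binary $x$. Minimize $-a^{\mathsf T}x$ subject to the $m$ constraints

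$$
g_i(x):=\Lambda(a^{\mathsf T}x-b)+f_i(y(x))\le0,\qquad i=0,\dots,d .
$$

By the choice of $\Lambda$, all weights and capacities are positive.

A point with $a^{\mathsf T}x<b$ satisfies every constraint, and a point with $a^{\mathsf T}x>b$ violates every constraint. A point with $a^{\mathsf T}x=b$ is infeasible, because $f(y)\le0$ implies $\|y\|_\infty\le d^2<U$. Hence $\mathrm{OPT}\ge1-b$ and $D_1\ge-b$.

*Step 4: the two cases.* Suppose that $s$ is not refutable. Use the nonnegative, nonzero multipliers

$$
(1,s,\dots,s^{d-1},0)\qquad\text{and}\qquad(T-1,T-s,\dots,T-s^{d-1},T).
$$

They exclude all points with $a^{\mathsf T}x>b$. At a point with $a^{\mathsf T}x=b$, the first aggregation implies $p_{y(x)}(s)\le A$ and the second implies $-p_{y(x)}(s)\le A$. This would put $s$ in $Z(y(x))$, contrary to $y(x)\in\mathcal Y$. Thus (a) holds.

Suppose instead that every $s$ is refutable. Then $\mathcal Y$ contains all integer vectors with $\|y\|_\infty=U$. Let $f^0$ be the linear part of $f$, and let $\lambda^1,\dots,\lambda^d\ge0$ be arbitrary. A system of $d$ homogeneous linear inequalities in $\mathbb R^d$ always has a nonzero solution. We can therefore choose $\bar y$ with $\|\bar y\|_\infty=U$ and $(\lambda^k)^{\mathsf T}f^0(\bar y)\le0$ for all $k$.

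Round $\bar y$ to a nearest integer vector $y$. Then $\|y\|_\infty=U$, so $y\in\mathcal Y$. Rounding changes each $f^0_i$ by at most $d$, so $f(y)\le f^0(\bar y)$. Any binary $x$ with $a^{\mathsf T}x=b$ and $y(x)=y$ satisfies all $d$ aggregations. Hence $D_{m-1}\le-b\le D_1$, and (b) holds. $\square$

**Corollary 2.** *Let $X=\{0,1\}^n$ and let the constraints be linear with integer data. Deciding whether $D_1\ge v$ is in coNP. For every fixed $K\ge2$, deciding whether $D_K\ge v$ is $\Sigma_2^p$-complete, already for $(K+1)$-dimensional knapsack problems.*

*Proof.* Let $\Omega$ be the set of binary points with $c^{\mathsf T}x<v$. Since $X$ is finite, $D_K\ge v$ holds exactly when there are $\lambda^1,\dots,\lambda^K\ge0$ such that every $x\in\Omega$ has $(\lambda^k)^{\mathsf T}g(x)\ge1$ for some $k$.

For $K=1$, this is a linear system in $\lambda$. By Helly's theorem, its infeasibility is certified by at most $m+1$ points of $\Omega$.

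For general $K$, assign to each $x\in\Omega$ a suitable index $k$. Each $\lambda^k$ then solves a linear system whose rows have polynomial encoding length, so it can be chosen of polynomial encoding length. This proves membership in $\Sigma_2^p$. Hardness follows from the proof of Theorem 3 with $m=K+1$ and $v=1-b$. $\square$

Unless the polynomial hierarchy collapses, no polynomial-time algorithm with access to an integer programming solver computes $D_2$, even for three knapsack constraints. A single call to that solver solves the knapsack problem itself.

## 6 Conclusion

The existence of two exact aggregations gives no efficient way to find useful ones, unless $\mathrm P=\mathrm{NP}$. For quadratic constraints, this holds even if the algorithm may return $m^{1-\varepsilon}$ aggregations and only has to improve on the trivial bound. In the worst case, this answers the searchability question of Karwan and Rardin [5] negatively for both the multiple surrogate dual and the composite dual. Any efficiency guarantee for the algorithm of [1] must use additional structure of the instances.

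Two questions remain open. First, Theorem 1 reaches $m^{1-\varepsilon}$ aggregations with exponentially small violations, whereas Theorem 2 has large violations but fixed $K$. We do not know whether both can be achieved at once.

Second, the optimal values in Theorem 1 are known in advance, so the difficulty lies entirely in the dual. For quadratic programs over a ball and fixed $K$, can some other method compute a valid bound of at least $D_K-\delta$, in time polynomial in the input size and $\log(1/\delta)$, without producing aggregations?

## References

1. B. Müller, G. Muñoz, M. Gasse, A. Gleixner, A. Lodi, F. Serrano. On generalized surrogate duality in mixed-integer nonlinear programming. arXiv:1912.00356, 2019.
2. F. Glover. A multiphase-dual algorithm for the zero-one integer programming problem. *Oper. Res.* 13, 1965.
3. H. J. Greenberg, W. P. Pierskalla. Surrogate mathematical programming. *Oper. Res.* 18, 1970.
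4. F. Glover. Surrogate constraint duality in mathematical programming. *Oper. Res.* 23, 1975.
5. M. H. Karwan, R. L. Rardin. Searchability of the composite and multiple surrogate dual functions. *Oper. Res.* 28, 1980.
6. E. Boros. On the complexity of the surrogate dual of 0–1 programming. *Z. Oper. Res.* 30, 1986.
7. T. Dokka, A. N. Letchford, M. H. Mansoor. On the complexity of surrogate and group relaxation for integer linear programs. *Oper. Res. Lett.* 49, 2021.
8. S. S. Dey, A. Iroume, G. Wang. The strength of multi-row aggregation cuts for sign-pattern integer programs. arXiv:1711.06963, 2017.
9. S. S. Dey, G. Muñoz, F. Serrano. On obtaining the convex hull of quadratic inequalities via aggregations. arXiv:2106.12629, 2021.
10. G. Blekherman, S. S. Dey, S. Sun. Aggregations of quadratic inequalities and hidden hyperplane convexity. arXiv:2210.01722, 2022.
11. N. Megiddo. On the complexity of polyhedral separability. *Discrete Comput. Geom.* 3, 1988.
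12. A. Blum, R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks* 5, 1992.
13. S. Khot, R. Saket. On the hardness of learning intersections of two halfspaces. *J. Comput. System Sci.* 77, 2011.
14. A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.* 10, 1993.
15. D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.* 26, 2016.
16. P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.* 1, 1991.
17. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9, 1996.
18. R. E. Curto, L. A. Fialkow. Recursiveness, positivity, and truncated moment problems. *Houston J. Math.* 17, 1991.
19. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.
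20. OpenAI. *Ten advances in mathematics and theoretical computer science*, chapter on the closest vector problem. Preprint, 2026.
21. V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.
22. A. A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. *J. Soviet Math.* 49, 1990.
23. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
24. L. J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.
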